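# Exact Asymptotics of $L_2$-Boosting at Small Learning Rates via Gaussian Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting test and training error of componentwise $L_2$-boosting (matching pursuit with shrinkage) when the design is Gaussian, the numbers of samples and features grow proportionally, and the learning rate tends to zero at an arbitrary rate. The limit is computed by an explicit scalar recursion. For aspect ratios other than one, it holds uniformly over all iterations, including the interpolation phase. The proof couples the design with a fixed operator on a Gaussian space and compares the iterates directly with a path driven by that operator. When features outnumber samples, residuals do not determine coefficients. We overcome this by showing that, at almost every point of the path, the features tied for the largest correlation are macroscopically fewer than the samples. As an application, we prove that with noisy responses boosting differs from the Lasso: at almost every stopping level it stays a constant distance from the entire Lasso path.

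## 1 Introduction

Boosting builds a predictor by repeatedly fitting a weak learner to the current residual. With squared loss and single features as weak learners, it is known as $L_2$-boosting [1, 2], or as matching pursuit [3] with shrinkage. Given $y\in\mathbb R^n$ and a matrix $X\in\mathbb R^{n\times p}$ with columns $X_j$, it starts at $\hat\theta^0=0$ and iterates

$$
\hat r^k=y-X\hat\theta^k,\qquad j_k\in\arg\max_j\frac{|X_j^\top\hat r^k|}{|X_j|},\qquad \hat\theta^{k+1}=\hat\theta^k+\nu\,\frac{X_{j_k}^\top\hat r^k}{|X_{j_k}|^2}\,\mathbf e_{j_k}. \tag{1}
$$

The learning rate $\nu\in(0,1]$ is usually small, and the number of iterations acts as the regularization parameter.

In this regime boosting has long been compared with the Lasso [4, 5, 6]. The risk of the Lasso is known exactly for every penalty [7] in the following model.

**Condition 1.** We have $p\to\infty$ and $n/p\to\delta\in(0,\infty)$, and $y=X\beta+w$. The entries $X_{ij}\sim\mathsf N(0,1/n)$, $w_i\sim\mathsf N(0,\sigma^2)$ and $\beta_j\sim\pi$ are independent. The law $\pi$ has a finite fourth moment, and $\sigma^2+\mathbb E\beta_1^2>0$.

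To our knowledge, the risk of boosting in this model has remained unknown, and so has the answer to whether the two estimators agree asymptotically. Existing state evolution theorems do not apply, because (1) is discontinuous and runs for order $p/\nu$ iterations. We answer both questions for small learning rates. The first answer is the following.

**Theorem 1 (Risk Curve of Boosting).** Assume Condition 1 with $\delta\ne1$, and let $\nu=\nu_p\to0$. The functions $\mathsf R,\mathsf L,\tau$ in Definition 1 are well defined, and

$$
\sup_{k\ge0}\Big|\tfrac1p|\hat\theta^k-\beta|^2-\mathsf R\big(\tau^{-1}(\nu k/p)\big)\Big|+\sup_{k\ge0}\Big|\tfrac1n|\hat r^k|^2-\mathsf L\big(\tau^{-1}(\nu k/p)\big)\Big|\longrightarrow0
$$

in probability.

The limiting test error is therefore $\sigma^2+\mathsf R/\delta$. Because the convergence is uniform, it covers data-dependent stopping rules, optimal early stopping, and the interpolator reached when $p>n$. The learning rate may vanish arbitrarily slowly. Equivalently, one may send $p\to\infty$ at fixed $\nu$ and then send $\nu\to0$.

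**Outline of contributions:**

1. **Exact Asymptotics.** We couple boosting with a process whose coordinates are independent and identically distributed. This gives the limiting law of the coefficients at every iteration (Theorem 4).
2. **Size of the Contact Set.** We prove that the limit path keeps fewer active constraints than there are samples, at almost every level (Theorem 3). This is what determines the test error when $p>n$.
3. **Separation from the Lasso.** We show that boosting and the Lasso differ at leading order, even with independent features and a vanishing learning rate (Theorem 5).

**Notation.** The Euclidean norm is $|\cdot|$. On both $\mathbb R^p$ and $\mathbb R^n$ we set $\langle u,v\rangle=u^\top v/p$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_1=\frac1p\sum_j|u_j|$. The same symbols denote the inner products and norms of the function spaces in Section 3.1. We write $\operatorname{soft}(x;\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+$. Limits of random quantities as $p\to\infty$ are in probability, and a vector is $o_P(1)$ if its norm $\|\cdot\|$ is. "With high probability" means with probability tending to one. Constants $C$ may depend on $(\delta,\sigma,\pi)$.

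## 2 Background

### 2.1 Boosting and Forward Stagewise Regression

It is convenient to index boosting by the largest remaining correlation. Define

$$
a_k=\max_j\frac{|X_j^\top\hat r^k|}{|X_j|},\qquad k(\lambda)=\min\{k:a_k\le\lambda\}.
$$

For fixed data, the limit $\nu\to0$ is the infinitesimal forward stagewise path [4, 5]. At level $\lambda$, all correlations lie in $[-\lambda,\lambda]$. A coefficient can move only while its correlation equals $\pm\lambda$, and only in the direction of that sign.

The Lasso with penalty $\lambda$ imposes the same sign condition on the coefficient itself, rather than on its velocity. A Lasso solution thus solves one convex problem, whereas a boosting iterate depends on its whole history.

### 2.2 State Evolution

The following recursion accounts for this history through a triangular array $\chi$ of response coefficients.

**Definition 1 (State Evolution).** Fix an integer $m\ge1$. Put $h=1/m$, $\lambda_k=m-kh$ and $\eta=(1+\delta^{-1/2})^{-2}$. Let $B\sim\pi$, and let $(\xi_k)$ be a centered Gaussian sequence independent of $B$. Set $\chi_{kk}=1$ for all $k$. For $0\le k<m^2$ and $i,l\le k$, define recursively

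$$
\begin{aligned}
f_k&=\chi_{k0}B-\sum_{j<k}\chi_{k,j+1}\Delta_j, &\qquad \mathbb E[\xi_k\xi_i]&=\sigma^2\chi_{k0}\chi_{i0}+\delta^{-1}\mathbb E[f_kf_i],\\
\Delta_k&=\eta\operatorname{soft}(\xi_k+f_k;\lambda_k), & S_k&=\{\Delta_k\ne0\},
\end{aligned}\tag{2}
$$

$$
\Gamma_{ki}=\eta\mathbf 1_{S_k}\Big(\mathbf 1_{i=k}-\sum_{j=i}^{k-1}\chi_{k,j+1}\Gamma_{ji}\Big),\qquad
\chi_{k+1,l}=\chi_{kl}-\frac1\delta\sum_{i=l}^k\mathbb E[\Gamma_{ki}]\,\chi_{il}. \tag{3}
$$

For $\lambda>0$ and $k=\lfloor m(m-\lambda)\rfloor$, set

$$
\mathsf R(\lambda)=\lim_{m\to\infty}\mathbb E\Big(B-\sum_{l<k}\Delta_l\Big)^2,\qquad
\mathsf L(\lambda)=\lim_{m\to\infty}\mathbb E\xi_k^2,\qquad
\tau(\lambda)=\lim_{m\to\infty}\sum_{l<k}\frac{\mathbb E|\Delta_l|}{\lambda_l}.
$$

Values at $\lambda=0$ and $\lambda=\infty$ are defined by continuity, and $\tau^{-1}(t)=0$ if $t\ge\tau(0+)$.

### 2.3 Connection with Related Work

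The closest results, and the sources of the tools we use, are as follows.

- Efron et al. [4], Hastie et al. [5] and Rosset et al. [6] show that the stagewise and Lasso paths agree under monotonicity conditions, which can fail for particular designs. Bühlmann [8] proves consistency of (1) for sparse models. These works do not give the risk when it is of constant order.

- Freund, Grigas and Mazumder [9] identify boosting with subgradient descent on the largest correlation, and bound its training error and shrinkage. This convex structure underlies our comparison inequality.

- Liang and Sur [10] obtain exact proportional asymptotics for the maximum $\ell_1$-margin classifier, which AdaBoost with small steps eventually approaches. That endpoint solves a convex program. Our results describe the trajectory.

- State evolution for message passing [11] and dynamical mean-field theory [12, 13] concern regular updates. We use the Gaussian conditioning method of [11, 14] in the form introduced by Reeves [15], who adds independent noise so that the innovations become exactly Gaussian. Definition 3 is a rectangular version of his construction. Operator limits of Gaussian matrices also appear in the theory of wide networks [16].

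- Our limit path is a sweeping process in the sense of Moreau [17], and its approximation (8) resembles threshold gradient descent [18]. Analyses of the Lasso combine sparse singular value bounds with a bound on the active set [7, 19]. There the second bound comes from a scalar fixed-point equation. No such equation is available for boosting, and Section 4.3 gives a different argument.

## 3 Main Results

Condition 1 is assumed throughout.

### 3.1 Coupling Construction

Let $\Omega$ be the product probability space with coordinates $(B,Z_1,Z_2,\dots)$, and let $\Omega'$ have coordinates $(W,g,Z'_1,Z'_2,\dots)$. Here $B\sim\pi$, $W\sim\mathsf N(0,\sigma^2)$, and the remaining coordinates are standard Gaussian. The variable $g$ is used only as a probe in the proofs.

Let $H=L^2(\Omega)$, with its usual inner product. Let $H'=L^2(\Omega')$, with inner product $\langle r,r'\rangle=\delta\,\mathbb E[rr']$.

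Choose bases $(e_i)$ of $H$ and $(e'_i)$ of $H'$, orthonormal with respect to expectation, such that

- $e_i$ depends only on $(B,Z_1,\dots,Z_{i-1})$;
- $e'_i$ depends only on $(W,g,Z'_1,\dots,Z'_i)$.

To obtain them, list a tensor product basis and at each stage take the first unused element that is admissible.

**Definition 2 (Limit Operator).** Define bounded linear maps $G:H\to H'$ and $G':H'\to H$ by $Ge_i=\delta^{-1/2}Z'_i$ and $G'e'_i=Z_i$. Set

$$
\mathcal X=G+(G')^*,\qquad Y=\mathcal XB+W=GB+W.
$$

The map $G$ is an isometry, and its range is orthogonal to $W$ and $g$. The variables $G'r$ are jointly Gaussian and independent of $B$, with $\mathbb E[G'r\,G'r']=\mathbb E[rr']$. In particular, $\|\mathcal X\|_{\rm op}^2\le1/\eta$.

**Definition 3 (Coupling Construction).** Let $\gamma_i\in\mathbb R^p$ and $\gamma'_0,\gamma'_i\in\mathbb R^n$ be standard Gaussian vectors, independent of each other and of the data. We construct vectors $z_i\in\mathbb R^p$ and $z'_i\in\mathbb R^n$. For $f\in H$ and $r\in H'$, write

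$$
[f]_j=f(\beta_j,z_{1j},z_{2j},\dots),\qquad [r]_l=r(w_l,\gamma'_{0l},z'_{1l},z'_{2l},\dots).
$$

Let $P_i$ and $P'_i$ project onto the spans of $q_1,\dots,q_i$ and $q'_1,\dots,q'_i$. For $i=1,\dots,\min(n,p)$:

1. Obtain a Euclidean unit vector $q_i$ from $[e_i]$ by a Gram–Schmidt step, and set $z'_i=\sqrt n\,(I-P'_{i-1})Xq_i+P'_{i-1}\gamma'_i$.
2. Obtain $q'_i$ from $[e'_i]$ in the same way, and set $z_i=\sqrt n\,(I-P_i)X^\top q'_i+P_i\gamma_i$.

If a Gram–Schmidt step degenerates, apply it to the first coordinate vector outside the current span. For larger $i$, set $z_i=\gamma_i$ and $z'_i=\gamma'_i$.

**Theorem 2.** The sequences $(\beta_j,z_{1j},\dots)$, $j\le p$, are independent samples from $\Omega$, and the corresponding statement holds for $\Omega'$. For every $f\in H$ and $r\in H'$,

$$
X[f]=[\mathcal Xf]+o_P(1),\qquad X^\top[r]=[\mathcal X^*r]+o_P(1). \tag{4}
$$

Since the samples are exact, the law of large numbers applies to every integrable function. Moreover, an almost sure inequality on $\Omega$ holds at all $p$ coordinates. This matters because boosting responds to the single largest correlation.

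### 3.2 The Limit Path

**Definition 4 (Limit Path).** A limit path is a map $\lambda\mapsto\theta_\lambda\in H$ on $(0,\infty)$ that tends to zero as $\lambda\to\infty$, is locally absolutely continuous, and has locally square integrable velocity $v_\lambda=-\mathrm d\theta_\lambda/\mathrm d\lambda$. With $r_\lambda=Y-\mathcal X\theta_\lambda$ and $c_\lambda=\mathcal X^*r_\lambda$, it must satisfy

$$
|c_\lambda|\le\lambda,\qquad c_\lambda v_\lambda=\lambda|v_\lambda|\qquad\text{almost surely, for almost every }\lambda. \tag{5}
$$

Its contact set is the event $A_\lambda=\{|c_\lambda|=\lambda\}$.

**Theorem 3.** There is exactly one limit path. It has the following properties.

(a) $\mathbb P(A_\lambda)<\delta$ for almost every $\lambda$.

(b) The limits in Definition 1 exist for every $\lambda>0$, and

$$
\mathsf R(\lambda)=\mathbb E(\theta_\lambda-B)^2,\qquad\mathsf L(\lambda)=\mathbb Er_\lambda^2,\qquad\tau(\lambda)=\int_\lambda^\infty\|v_\mu\|_1\frac{\mathrm d\mu}{\mu}.
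$$

(c) $\|c_\lambda\|_\infty=\lambda$ for every $\lambda>0$, and $\tau$ is continuous and strictly decreasing.

### 3.3 Convergence of the Boosting Path

**Theorem 4.** Under the coupling in Definition 3, the following statements hold.

(a) For any learning rates $\nu_p\in(0,1]$ and every $\lambda>0$,

$$
\|\hat r^{k(\lambda)}-[r_\lambda]\|^2\le\nu\|Y\|^2+o_P(1).
$$

(b) If $\nu\to0$, then for every $\lambda>0$,

$$
\|\hat\theta^{k(\lambda)}-[\theta_\lambda]\|\to0,\qquad \nu k(\lambda)/p\to\tau(\lambda).
$$

(c) If also $\delta\ne1$, then $\theta_0=\lim_{\lambda\downarrow0}\theta_\lambda$ exists in $H$. Let $\hat P_k$ be the empirical law of the pairs $(\beta_j,\hat\theta^k_j)$, and put $\ell_k=\tau^{-1}(\nu k/p)$. With $W_2$ the quadratic Wasserstein distance,

$$
\sup_{k\ge0}\Big\{W_2\big(\hat P_k,\operatorname{Law}(B,\theta_{\ell_k})\big)+\big|\|\hat r^k\|-\|r_{\ell_k}\|\big|\Big\}\to0.
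$$

Theorem 1 follows from Theorems 3 and 4(c).

### 3.4 Separation from the Lasso

Let $\hat\theta^{\rm L}(\lambda')$ minimize $\frac12|y-X\theta|^2+\lambda'\sum_j|\theta_j|$.

**Theorem 5.** Assume that $\sigma>0$, $\mathbb P(B\ne0)>0$ and $\nu\to0$. For almost every $\lambda>0$ there is an $\epsilon>0$ such that, with high probability,

$$
\inf_{\lambda'>0}\frac1p\big|\hat\theta^{k(\lambda)}-\hat\theta^{\rm L}(\lambda')\big|^2\ge\epsilon.
$$

Thus no choice of penalty, even a data-dependent one, makes the Lasso reproduce the boosting estimate.

**Remark 1.** At a fixed learning rate we obtain an approximation whose error vanishes with $\nu$. We do not identify the exact limit at, for example, $\nu=1$. Theorem 5 also makes no claim about the endpoint $\lambda=0$.

## 4 Proofs of Main Results

The proofs use Lemmas 7–9, which are proved in Section 5 and rely only on Theorem 2.

### 4.1 Proof of Coupling Construction (Theorem 2)

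**Exact Gaussianity.** Condition on $\beta,w,\gamma'_0$ and on all vectors $z_l,z'_l$ constructed so far. We claim that the block $(I-P'_{i-1})X(I-P_{i-1})$ then has the law it would have if $X$ were replaced by an independent copy. This holds for $i=1$.

The vector $q_i$ is determined by the conditioning. The column of the block in direction $q_i$ has covariance $(I-P'_{i-1})/n$ and is independent of the rest of the block. Hence $z'_i$ is conditionally standard Gaussian, and the remaining block keeps its law. The same argument applied to the row in direction $q'_i$ handles $z_i$ and completes the induction.

**Approximation of the Operator.** The construction gives

$$
\sqrt nXq_i=z'_i-P'_{i-1}\gamma'_i+\sum_{l<i}(q_i^\top z_l)q'_l,\qquad
\sqrt nX^\top q'_i=z_i-P_i\gamma_i+\sum_{l\le i}(q_i'^\top z'_l)q_l.
$$

Fix $i$. The projected noise terms are $o_P(1)$. By the law of large numbers, $\sqrt p\,q_i=[e_i]+o_P(1)$ and $\sqrt n\,q'_i=[e'_i]+o_P(1)$. Therefore

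$$
\begin{aligned}
X[e_i]&=\Big[\delta^{-1/2}Z'_i+\delta^{-1}\sum_{l<i}\mathbb E[e_iZ_l]\,e'_l\Big]+o_P(1),\\
X^\top[e'_i]&=\Big[Z_i+\delta^{1/2}\sum_{l\le i}\mathbb E[e'_iZ'_l]\,e_l\Big]+o_P(1).
\end{aligned}
$$

By the choice of bases, the expectations vanish for all larger $l$. The two bracketed expressions are thus $\mathcal Xe_i$ and $\mathcal X^*e'_i$. Linearity gives (4) for finite combinations of basis elements. The general case follows by density, since $\|[f]\|\to\|f\|$ and $\|X\|_{\rm op}=O_P(1)$. ∎

### 4.2 The Response Coefficients

For an event $S\subset\Omega$, define an operator on $H'$ by

$$
T_S=I-\eta\,\mathcal X\mathbf 1_S\mathcal X^*,\qquad\text{so that }0\preceq T_S\preceq I. \tag{6}
$$

We will also use the generating function

$$
\Phi_S(x)=\sum_{N\ge0}\mathbb E[g\,T_S^Ng]\,x^N,\qquad0\le x<1. \tag{7}
$$

Fix $m$ as in Definition 1, and run the following iteration in $H$ from $\vartheta_0=0$:

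$$
\rho_k=Y-\mathcal X\vartheta_k,\qquad u_k=\mathcal X^*\rho_k,\qquad\Delta_k=\eta\operatorname{soft}(u_k;\lambda_k),\qquad\vartheta_{k+1}=\vartheta_k+\Delta_k. \tag{8}
$$

Put $\xi_k=G'\rho_k$, and let $\mathcal F$ be generated by $B$ and all the $\xi_k$.

**Lemma 6.**

(a) These variables satisfy (2) and (3), with $\rho_k=\chi_{k0}W+Gf_k$ and $u_k=\xi_k+f_k$.

(b) For $l\le k$, we have $\chi_{kl}=\mathbb E[g\,T_{S_{k-1}}\cdots T_{S_l}g]$. In particular, $|\chi_{kl}|\le1$.

(c) For every $S\in\mathcal F$,

$$
(1-x)\Phi_S(x)=1-\frac{\mathbb P(S)}\delta\cdot\frac{\eta x\Phi_S(x)}{1+\eta x\Phi_S(x)}. \tag{9}
$$

*Proof.* (a) The formula for $\rho_k$ holds at $k=0$. Suppose it holds up to time $k$. Applying $\mathcal X^*=G'+G^*$ gives $u_k=\xi_k+f_k$, and taking inner products gives the covariance in (2).

Write $(\xi_0,\dots,\xi_k)$ as a linear function of a standard Gaussian vector. The chain rule gives $\nabla\Delta_k=\sum_i\Gamma_{ki}\nabla\xi_i$. This is valid at the thresholds too, because the gradient of a Lipschitz function vanishes almost everywhere on a level set. Gaussian integration by parts now yields

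$$
(G')^*\Delta_k=\delta^{-1}\sum_{i\le k}\mathbb E[\Gamma_{ki}]\,\rho_i.
$$

Substituting in $\rho_{k+1}=\rho_k-G\Delta_k-(G')^*\Delta_k$ and using (3) proves the formula at time $k+1$.

(b) Set $\tilde\rho_l=g$ and $\tilde\rho_{k+1}=T_{S_k}\tilde\rho_k$. Put $\tilde\xi_k=G'\tilde\rho_k$ and $\tilde\Delta_k=\eta\mathbf 1_{S_k}\mathcal X^*\tilde\rho_k$. We show by induction that $(\tilde\xi_l,\dots,\tilde\xi_k)$ is independent of $\mathcal F$ and that

$$
\tilde\rho_k=\chi_{kl}\,g-\sum_{j=l}^{k-1}\chi_{k,j+1}G\tilde\Delta_j. \tag{10}
$$

Both claims hold at $k=l$, since $g$ is orthogonal to every $\rho_i$.

If they hold up to time $k$, then (3) gives $\tilde\Delta_k=\sum_{i=l}^k\Gamma_{ki}\tilde\xi_i$. In particular, $\mathbb E[\tilde\Delta_k\mid\mathcal F]=0$. For $Z$ in the range of $G'$, split $Z$ into its projection on the span of the $\xi_j$ and a remainder. The remainder and the $\tilde\xi_i$ are jointly independent of $\mathcal F$, so

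$$
\mathbb E[\Gamma_{ki}\tilde\xi_iZ]=\mathbb E[\Gamma_{ki}]\,\mathbb E[\tilde\xi_iZ].
$$

Hence $(G')^*\tilde\Delta_k=\delta^{-1}\sum_i\mathbb E[\Gamma_{ki}]\tilde\rho_i$, and (10) follows at time $k+1$ as in part (a). By (10) and part (a), $\tilde\rho_{k+1}$ is orthogonal to every $\rho_i$. Joint Gaussianity gives the required independence. Pairing (10) with $g$ proves (b).

(c) The argument for (b) applies to any sequence of events in $\mathcal F$, with $\chi$ and $\Gamma$ defined from those events by (3). Take all the events equal to $S$. Then $\chi_{kl}=\phi_{k-l}$, where $\phi_N=\mathbb E[gT_S^Ng]$, and $\Gamma_{ki}=\mathbf 1_S\psi_{k-i}$ for deterministic numbers $\psi_N$.

With $\Psi=\sum_N\psi_Nx^N$, equation (3) becomes the following pair of identities between formal power series:

$$
\Psi=\eta(1-x\Phi_S\Psi),\qquad(1-x)\Phi_S=1-\delta^{-1}\mathbb P(S)\,x\Psi\Phi_S.
$$

Eliminating $\Psi$ gives a polynomial identity in $x$ and $\Phi_S$. It holds on $[0,1)$ because $0\le\phi_N\le1$, and it is equivalent to (9). ∎

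### 4.3 Proof of Existence and Uniqueness (Theorem 3)

We interpolate (8) and let $m\to\infty$. Define $v^m_\lambda=\Delta_k/h$ for $\lambda\in(\lambda_{k+1},\lambda_k]$, and $v^m_\lambda=0$ for $\lambda>m$. Set

$$
\theta^m_\lambda=\int_\lambda^\infty v^m_\mu\,\mathrm d\mu,\qquad c^m_\lambda=\mathcal X^*(Y-\mathcal X\theta^m_\lambda).
$$

The initial correlation $c_\infty=\mathcal X^*Y=B+G'Y$ is unbounded and has a finite fourth moment.

**A Priori Bounds.** Write $u_k=b_k+\Delta_k/\eta$, where $|b_k|\le\lambda_k$ and $b_k\Delta_k=\lambda_k|\Delta_k|$. Expanding the square gives

$$
\tfrac12\|\rho_{k+1}\|^2\le\tfrac12\|\rho_k\|^2-\lambda_k\|\Delta_k\|_1.
$$

Also $\lambda_k\|\Delta_k\|_1\le\langle\rho_k,\mathcal X\Delta_k\rangle\le\|Y\|\|\mathcal X\Delta_k\|$. Together with Lemma 7 for the empty set, these inequalities give

$$
\int_0^\infty\mu\|v^m_\mu\|_1\,\mathrm d\mu\le\tfrac12\|Y\|^2,\qquad\|v^m_\lambda\|\le C(1+\lambda^{-1})\|\mathcal Xv^m_\lambda\|. \tag{11}
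$$

Next, pair $u_k-u_{k-1}=-\mathcal X^*\mathcal X\Delta_{k-1}$ with $\Delta_k$, and use $\langle b_k-b_{k-1},\Delta_k\rangle\ge-h\|\Delta_k\|_1$. With $Q=\eta^{-1}I-\mathcal X^*\mathcal X\succeq0$, we obtain

$$
\|\mathcal X\Delta_k\|^2+\tfrac12\langle Q\Delta_k,\Delta_k\rangle-\tfrac12\langle Q\Delta_{k-1},\Delta_{k-1}\rangle\le h\|\Delta_k\|_1.
$$

The fourth moment bound gives $\|\Delta_0\|^2\le Ch^2$. Summing over $k$ shows that, for every grid point $a>0$,

$$
\int_a^\infty\|\mathcal Xv^m_\mu\|^2\,\mathrm d\mu\le\int_a^\infty\|v^m_\mu\|_1\,\mathrm d\mu+Ch. \tag{12}
$$

Thus $v^m$ is bounded in $L^2([a,\infty);H)$ for every $a>0$. By (11) and Lemma 9, we also have $\|\theta^m_\Lambda\|\le C\Lambda^{-1/4}$ for large $\Lambda$, uniformly in $m$.

**Passage to the Limit.** Put $b^m_\lambda=(\lambda/\lambda_k)b_k$ on $(\lambda_{k+1},\lambda_k]$. For $\lambda>m$, put $b^m_\lambda=c_\infty-\operatorname{soft}(c_\infty;\lambda)$. Then $(b^m,v^m)$ satisfies (5) exactly.

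The norm $\|c^m_\lambda-b^m_\lambda\|$ is at most $h+Ch\|v^m_\lambda\|$ for $\lambda\le m$, and at most $C/\lambda$ for $\lambda>m$. Hence $c^m-b^m\to0$ in $L^2([a,\infty);H)$. Since $(b^m-b^{m'})(v^m-v^{m'})\ge0$, we have, uniformly in $\lambda\ge a$,

$$
\tfrac12\|\mathcal X(\theta^m_\lambda-\theta^{m'}_\lambda)\|^2=-\int_\lambda^\infty\langle c^m_\mu-c^{m'}_\mu,v^m_\mu-v^{m'}_\mu\rangle\,\mathrm d\mu\le o(1)
$$

as $m,m'\to\infty$. So the residuals and correlations converge uniformly on $[a,\infty)$, to limits $r$ and $c$.

Pass to a subsequence along which $v^m$ converges weakly to some $v$ in each $L^2([a,\infty);H)$. The uniform bound on $\theta^m_\Lambda$ shows that $\theta_\lambda=\lim_{\Lambda\to\infty}\int_\lambda^\Lambda v_\mu\,\mathrm d\mu$ exists and is the weak limit of $\theta^m_\lambda$. Thus $r_\lambda=Y-\mathcal X\theta_\lambda$, $\|\theta_\Lambda\|\le C\Lambda^{-1/4}$ and $|c_\lambda|\le\lambda$.

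On a compact interval $I\subset(0,\infty)$, weak lower semicontinuity gives

$$
\int_I\|v_\mu\|_1\le\lim_m\int_I\|v^m_\mu\|_1=\lim_m\int_I\frac{\langle b^m_\mu,v^m_\mu\rangle}\mu=\int_I\frac{\langle c_\mu,v_\mu\rangle}\mu\le\int_I\|v_\mu\|_1. \tag{13}
$$

Equality holds throughout, which proves (5). By (11), the convergence in (13) extends to $I=[a,\infty)$.

**Convergence of Velocities.** Choose a version of $c$ with locally absolutely continuous sample paths. Its derivative is $\mathcal X^*\mathcal Xv$. The nonnegative function $\lambda-|c_\lambda|$ has zero derivative wherever it vanishes and is differentiable. Therefore, for almost every $\lambda$,

$$
\mathcal X^*\mathcal Xv_\lambda=\operatorname{sgn}(c_\lambda)\ \text{ on }A_\lambda,\qquad\text{and hence}\qquad\|\mathcal Xv_\lambda\|^2=\|v_\lambda\|_1. \tag{14}
$$

Equations (12)–(14) imply $\limsup_m\int_a^\infty\|\mathcal Xv^m\|^2\le\int_a^\infty\|\mathcal Xv\|^2$. The weak convergence of $\mathcal Xv^m$ is thus strong.

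Translations are continuous in $L^2$. Along a further subsequence we therefore have, for almost every $\lambda$,

$$
\mathcal Xv^m_{\lambda+ih}\to\mathcal Xv_\lambda\qquad\text{for every integer }i\ge1. \tag{15}
$$

**Size of the Contact Set.** The idea is that a contact set of mass $\delta$ would erase the memory term $f_k$. This would leave a Gaussian correlation, which cannot be bounded unless it is zero.

Fix $\lambda$ satisfying (14) and (15), and let $k=\lfloor m(m-\lambda)\rfloor$. For fixed $i\ge1$, we have $u_{k-i}\to c_\lambda$ in $H$. Hence $\mathbb P(S_{k-i}\setminus A_\lambda)\to0$.

The function $v^m_{\lambda+ih}$ has support $S_{k-i}$ and is bounded in $H$, by (11) and (15). Lemma 8, with (14) and (15), gives $\liminf\mathbb P(S_{k-i})\ge\mathbb P(A_\lambda)$. It follows that $\mathbb P(S_{k-i}\,\triangle\,A_\lambda)\to0$, so $T_{S_{k-i}}\to T_{A_\lambda}$ strongly. In particular, (9) holds with $S=A_\lambda$.

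Suppose now that $\mathbb P(A_\lambda)\ge\delta$. The numbers $\phi_N=\mathbb E[gT_{A_\lambda}^Ng]$ decrease to a limit $\phi_\infty\ge0$. If this limit were positive, letting $x\uparrow1$ in (9) would give $\phi_\infty=1-\mathbb P(A_\lambda)/\delta\le0$. So $\phi_N\to0$.

By Lemma 6(b), self-adjointness and the Cauchy–Schwarz inequality,

$$
\max_{l\le k-N}|\chi_{kl}|^2\le\mathbb E\big(T_{S_{k-N}}\cdots T_{S_{k-1}}g\big)^2\longrightarrow\phi_{2N}.
$$

The remaining $N$ terms of $f_k$ tend to zero, because $|\chi_{kl}|\le1$ and $\Delta_{k-i}=hv^m_{\lambda+ih}$. Using (11), we find

$$
\|c_\lambda-G'r_\lambda\|_1=\lim_m\|f_k\|_1\le\sqrt{\phi_{2N}}\,\Big(\|B\|_1+\frac{\|Y\|^2}{2\lambda}\Big).
$$

Letting $N\to\infty$ shows that $c_\lambda$ is a centered Gaussian variable. It is bounded, so it is zero and $\mathbb P(A_\lambda)=0$. This contradiction proves (a).

**Uniqueness.** Let $\tilde\theta$ be any other limit path. By (5),

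$$
\frac{\mathrm d}{\mathrm d\lambda}\tfrac12\|r_\lambda-\tilde r_\lambda\|^2=\langle c_\lambda-\tilde c_\lambda,v_\lambda-\tilde v_\lambda\rangle\ge0.
$$

The distance vanishes at infinity, so $r=\tilde r$. For almost every $\lambda$, the difference $v_\lambda-\tilde v_\lambda$ is then supported on $A_\lambda$ and lies in the kernel of $\mathcal X$. It is zero by part (a) and Lemma 7. Consequently, the weak convergence and (13) hold along the full sequence.

**Convergence of Coefficients.** Call a compact interval $I$ *thin* if there are $\gamma>0$ and an event $A$ with $\mathbb P(A)<\delta$ such that

$$
|c_\mu|\le\mu-\gamma\quad\text{on }A^c,\text{ for all }\mu\in I. \tag{16}
$$

By continuity of sample paths, every $\lambda$ with $\mathbb P(A_\lambda)<\delta$ lies in the interior of a thin interval. Define the finite measure $\mathcal E(I)=\int_I\mu\|v_\mu\|_1\,\mathrm d\mu$. By (5),

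$$
\mathcal E([\lambda,\mu])=\tfrac12\|r_\mu\|^2-\tfrac12\|r_\lambda\|^2.
$$

Part (a), inner regularity and compactness give the following property.

> **(P)** For all $\lambda,\epsilon>0$, the half-line $[\lambda,\infty)$ has a finite partition into intervals such that those which are not thin have total $\mathcal E$-measure at most $\epsilon$.

For an interval $I$ of this partition, let $d_I=\int_I(v^m-v)$. Then $\mathcal Xd_I\to0$. If $I$ is thin, then $v$ vanishes on $I\times A^c$, and

$$
\gamma\|d_I\mathbf 1_{A^c}\|_1\le\int_I\langle b^m_\mu-c_\mu,v^m_\mu\rangle\,\mathrm d\mu\to0.
$$

Lemma 7 gives $\|d_I\|\to0$. By (13), the other intervals contribute at most $2\epsilon/\lambda+o(1)$ in $L^1$.

Hence $\theta^m_\lambda\to\theta_\lambda$ in $L^1$. Lemma 7 for the empty set upgrades this to convergence in $H$. For $k=\lfloor m(m-\lambda)\rfloor$, we have $\|\vartheta_k-\theta^m_\lambda\|=O(\sqrt h)$. Together with Lemma 6(a) and (13), this proves (b).

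**Strict Monotonicity.** Suppose that $\|c_\lambda\|_\infty\le\lambda-\gamma$ for some $\gamma>0$. By (5) and (14), $\langle c_\mu-c_\lambda,v_\mu\rangle\ge\gamma\|\mathcal Xv_\mu\|^2$ for almost every $\mu>\lambda$. Integrating and then applying the Cauchy–Schwarz inequality gives

$$
\gamma\int_\lambda^{\lambda+\gamma}\|\mathcal Xv_\mu\|^2\le\tfrac12\|r_{\lambda+\gamma}-r_\lambda\|^2\le\frac\gamma2\int_\lambda^{\lambda+\gamma}\|\mathcal Xv_\mu\|^2.
$$

So $c_{\lambda+\gamma}=c_\lambda$. Iterating shows that $c_\infty$ is bounded, which is false. Thus $\|c_\lambda\|_\infty=\lambda$. In particular, $v$ cannot vanish on an interval, which proves (c). ∎

### 4.4 Proof of Convergence (Theorem 4)

**Reduction to Unit Columns.** Since $\max_j\big||X_j|-1\big|\to0$, normalizing the columns changes $X$ by $o_P(1)$ in operator norm. This preserves (4) and Lemmas 7 and 9. It leaves the residuals of (1) unchanged and rescales the coefficients by factors tending uniformly to one. We may therefore take $|X_j|=1$.

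Step $k$ then has $\|\cdot\|_1$-length $\nu a_k/p$, and

$$
\|\hat r^k\|^2-\|\hat r^{k+1}\|^2=(2-\nu)\frac\nu pa_k^2,\qquad\text{so}\qquad\frac\nu p\sum_ka_k^2\le\|y\|^2. \tag{17}
$$

In particular, $k(\lambda)$ is finite, and the path up to time $k(\lambda)$ has length at most $\|y\|^2/\lambda$. By Lemma 7, these iterates are $O_P(1)$. By Lemma 9, for large $\Lambda$,

$$
\max_{k\le k(\Lambda)}\|\hat\theta^k\|\le C\Lambda^{-1/4}+o_P(1). \tag{18}
$$

**The Comparison Inequality.** Fix a grid $\Lambda=\mu_0>\dots>\mu_N=\lambda$ with $\mu_{i-1}\le(1+\alpha)\mu_i$. Write

$$
k_i=k(\mu_i),\qquad\bar r_i=[r_{\mu_i}],\qquad\bar c_i=[c_{\mu_i}],\qquad\mathcal E_i=\mathcal E([\mu_i,\mu_{i-1}]).
$$

We advance the two processes alternately. By (4), $\bar r_{i-1}-\bar r_i=X[\theta_{\mu_i}-\theta_{\mu_{i-1}}]+o_P(1)$. Since $a_{k_{i-1}}\le\mu_{i-1}$, advancing the limit path gives

$$
\begin{aligned}
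\tfrac12\|\hat r^{k_{i-1}}-\bar r_i\|^2-\tfrac12\|\hat r^{k_{i-1}}-\bar r_{i-1}\|^2
&\le-\mathcal E_i+\mu_{i-1}\int_{\mu_i}^{\mu_{i-1}}\|v_\mu\|_1\,\mathrm d\mu+o_P(1)\\
&\le\alpha\mathcal E_i+o_P(1).
\end{aligned}
$$

Now advance boosting. Below, sums over $k$ run over $k_{i-1}\le k<k_i$. Equations (4) and (17) give

$$
\begin{aligned}
\tfrac12\|\hat r^{k_i}-\bar r_i\|^2-\tfrac12\|\hat r^{k_{i-1}}-\bar r_i\|^2
&=-\Big(1-\frac\nu2\Big)\frac\nu p\sum_ka_k^2+\langle\bar c_i,\hat\theta^{k_i}-\hat\theta^{k_{i-1}}\rangle+o_P(1)\\
&\le-\mathcal S_i+\frac{\nu^2}{2p}\sum_ka_k^2+o_P(1),
\end{aligned}
$$

where

$$
\mathcal S_i=\frac\nu p\sum_ka_k\big(a_k-|\bar c_{i,j_k}|\big).
$$

Every term of $\mathcal S_i$ is nonnegative, because $a_k>\mu_i\ge|\bar c_{i,j}|$ for all $j$. Summing over $i$ and using (17) and (18), we obtain

$$
\tfrac12\|\hat r^{k(\lambda)}-[r_\lambda]\|^2+\sum_i\mathcal S_i\le\frac{\nu+\alpha}2\|Y\|^2+C\Lambda^{-1/2}+o_P(1). \tag{19}
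$$

Taking $\alpha$ small and $\Lambda$ large proves (a). From now on, $\nu\to0$.

**Coefficients.** Take a partition as in (P). For one of its intervals $I=[\lambda',\lambda'']$, let $D_I=\hat\theta^{k(\lambda')}-\hat\theta^{k(\lambda'')}$, with $k(\infty)=0$. Put $d_I=D_I-[\theta_{\lambda'}-\theta_{\lambda''}]$. Part (a) gives $Xd_I=o_P(1)$.

Suppose that $I$ is thin, with $A$ and $\gamma$ as in (16), and let $J=\{j:[\mathbf 1_A]_j=1\}$. For any grid containing the endpoints of $I$,

$$
\gamma\|D_I\mathbf 1_{J^c}\|_1\le\sum_i\mathcal S_i.
$$

The left side does not depend on the grid, so it tends to zero by (19). The vector $[\theta_{\lambda'}-\theta_{\lambda''}]$ vanishes on $J^c$, and $|J|/p\to\mathbb P(A)<\delta$. Lemma 7 gives $d_I=o_P(1)$.

For any other interval, (17) and part (a) give $\|d_I\|_1\le2\mathcal E(I)/\lambda+o_P(1)$. Summing over the partition and letting $\epsilon\to0$ shows that $\|\hat\theta^{k(\lambda)}-[\theta_\lambda]\|_1\to0$. Lemma 7 for the empty set gives convergence in $\|\cdot\|$.

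**Number of Iterations.** On the $i$th block, $\frac\nu p\sum_ka_k^2\to\mathcal E_i$, and

$$
0\le\frac\nu p\sum_k(a_k^2-\mu_i^2)\le2\mathcal S_i.
$$

Also $\nu k_0/p\le\|y\|^2/\Lambda^2$. Therefore

$$
\Big|\frac{\nu k(\lambda)}p-\sum_i\frac{\mathcal E_i}{\mu_i^2}\Big|\le\frac2{\lambda^2}\sum_i\mathcal S_i+\frac{\|Y\|^2}{\Lambda^2}+o_P(1).
$$

As $\alpha\to0$ and $\Lambda\to\infty$, the sum on the left tends to $\tau(\lambda)$. With (19), this completes (b).

**Uniformity.** Let $\delta\ne1$. With high probability, the smallest nonzero singular value of $X$ exceeds a constant $s>0$. Let $x_k$ be the norm of the projection of $\hat r^k$ onto the range of $X$.

Then $a_k\ge sx_k$, and (17) gives $x_k-x_{k+1}\ge s\nu a_k/(2p)$. So $x_{k(\lambda)}\le\lambda/s$, and the path after time $k(\lambda)$ has length at most $2\lambda/s^2$. By Lemma 7,

$$
\sup_{k\ge k(\lambda)}\|\hat\theta^k-\hat\theta^{k(\lambda)}\|\le C\lambda. \tag{20}
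$$

Part (b) now gives $\|\theta_\mu-\theta_\lambda\|\le C\lambda$ for $\mu<\lambda$. Hence $\theta_0$ exists.

For $k_{i-1}\le k\le k_i$, let $D=\hat\theta^k-\hat\theta^{k_{i-1}}$. By (17), and because the training error decreases,

$$
\|D\|_1\le\mathcal E_i/\mu_i+o_P(1),\qquad\tfrac12\|XD\|^2\le\langle X^\top\hat r^{k_{i-1}},D\rangle\le\mu_{i-1}\|D\|_1.
$$

Combine this with Lemma 7, (18) and (20). For every $\epsilon>0$, we obtain a finite partition of $[0,\infty]$ such that the limit path and, with high probability, boosting each move by at most $\epsilon$ within every cell.

Since $\tau$ is strictly decreasing, part (b) places $\ell_k$ in the cell of iteration $k$ or in an adjacent cell, simultaneously for all $k$. At the finitely many grid points, the conclusion follows from (a), (b) and the law of large numbers. This proves (c). ∎

### 4.5 Proof of Separation (Theorem 5)

**The Lasso in the Limit Space.** We use the following result of Bayati and Montanari [7, Theorem 1.8]. Under the hypotheses of Theorem 5, for every $\mu>0$ there are deterministic thresholds $\kappa_t\to\kappa(\mu)>0$ such that the iteration

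$$
x^{t+1}=\operatorname{soft}(x^t+X^\top\omega^t;\kappa_t),\qquad\omega^{t+1}=y-Xx^{t+1}+\frac{|\operatorname{supp}x^{t+1}|}n\,\omega^t,
$$

started at $x^0=0$ and $\omega^0=y$, satisfies $\lim_t\lim_p\|x^t-\hat\theta^{\rm L}(\mu)\|=0$.

By (4) and Gaussian integration by parts, induction gives $x^t=[\mathsf x^t]+o_P(1)$ and $\omega^t=[W+G(B-\mathsf x^t)]+o_P(1)$, where

$$
\mathsf x^{t+1}=\operatorname{soft}\big(B+G'(W+G(B-\mathsf x^t));\kappa_t\big).
$$

The support fractions converge in this induction because the argument of $\operatorname{soft}$ has a density. Thus $(\mathsf x^t)$ is Cauchy in $H$. Its limit $\theta^{\rm L}_\mu$ satisfies $\hat\theta^{\rm L}(\mu)=[\theta^{\rm L}_\mu]+o_P(1)$ and

$$
\theta^{\rm L}_\mu=\operatorname{soft}(B+\zeta_\mu;\kappa(\mu)),\qquad\zeta_\mu=G'\big(W+G(B-\theta^{\rm L}_\mu)\big). \tag{21}
$$

Comparing the Lasso objective at $\hat\theta^{\rm L}(\mu)$ with its value at any $[f]$ shows that $\theta^{\rm L}_\mu$ minimizes $\frac12\|Y-\mathcal Xf\|^2+\mu\|f\|_1$ over $H$.

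**Failure of the Optimality Condition.** Let

$$
\mathcal C=\{\mu>0:\ \langle c_\mu,\theta_\mu\rangle=\mu\|\theta_\mu\|_1,\ \ \mathbb P(A_\mu)<\delta\}.
$$

For $\mu\in\mathcal C$, the function $\theta_\mu$ minimizes the same objective. All minimizers have the same residual and are supported on $A_\mu$. Hence $\theta_\mu=\theta^{\rm L}_\mu$ by Lemma 7.

Suppose that $\mathcal C$ has positive measure. Choose a non-isolated point $\lambda\in\mathcal C$ at which $\theta$ is differentiable in $H$ and (5) and (14) hold. The event

$$
E=\{\theta_\lambda>0\}=\{B+\zeta_\lambda>\kappa(\lambda)\}
$$

has positive probability. On $E$ we have $c_\lambda=\lambda$, and therefore $v_\lambda\ge0$.

Take difference quotients of (21) along a sequence in $\mathcal C$ tending to $\lambda$, and pass to an almost surely convergent subsequence. The deterministic difference quotients of $\kappa$ must converge to a finite number $\kappa'$, and

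$$
G'Gv_\lambda=\kappa'-v_\lambda\le\kappa'\qquad\text{on }E.
$$

The pair $(G'Gv_\lambda,\zeta_\lambda)$ is Gaussian and independent of $B$. This upper bound is therefore possible only if $G'Gv_\lambda=a\zeta_\lambda$ for a scalar $a$. Since $G'$ is injective,

$$
Gv_\lambda=aW+aG(B-\theta_\lambda).
$$

The variable $W$ is nonzero and orthogonal to the range of $G$. So $a=0$ and $v_\lambda=0$, which contradicts (14) on $E$.

Hence $\mathcal C$ is null. By Theorem 3(a), $\langle c_\lambda,\theta_\lambda\rangle<\lambda\|\theta_\lambda\|_1$ for almost every $\lambda$.

**Distance from the Lasso Path.** Fix such a $\lambda$. Choose $\bar\lambda\in(0,\lambda)$ with $\langle c_\lambda,\theta_\lambda\rangle<\bar\lambda\|\theta_\lambda\|_1$. By Theorem 3(c), $\operatorname{soft}(c_\lambda;\bar\lambda)\ne0$.

By (4), there is an $\epsilon_0>0$ for which the following holds with high probability. Every $\tilde\theta$ with $\|\tilde\theta-[\theta_\lambda]\|\le\epsilon_0$ has a correlation vector $\tilde c=X^\top(y-X\tilde\theta)$ satisfying

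$$
\max_j|\tilde c_j|>\bar\lambda,\qquad\langle\tilde c,\tilde\theta\rangle<\bar\lambda\|\tilde\theta\|_1.
$$

A Lasso solution with any penalty satisfies $\langle\tilde c,\tilde\theta\rangle=\max_j|\tilde c_j|\,\|\tilde\theta\|_1$. So this ball contains no Lasso solution, and Theorem 4(b) completes the proof. ∎

## 5 Further Technical Results

We use two standard facts. First, the largest and smallest nonzero singular values of $X$ converge to $1+\delta^{-1/2}$ and $|1-\delta^{-1/2}|$. We work on the event $\|X\|_{\rm op}\le L:=2+\delta^{-1/2}$. Second, a $d$-dimensional Gaussian vector with covariance $s^2I$ falls in any given Euclidean ball of radius $t$ with probability at most

$$
\big(\sqrt e\,t/(s\sqrt d)\big)^d. \tag{22}
$$

### 5.1 Restricted Injectivity

For the empty set, the next lemma is a form of Kashin's inequality [20].

**Lemma 7.** For every $\kappa\in[0,\delta)$ there is a constant $C_\kappa$ such that, with high probability,

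$$
\|d\|\le C_\kappa\big(\|Xd\|+\|d\mathbf 1_{J^c}\|_1\big)\qquad\text{for all }d\in\mathbb R^p\text{ and }|J|\le\kappa p.
$$

For every event $A$ with $\mathbb P(A)<\delta$, the same inequality holds in $H$, with $\mathcal X$ and $A$ in place of $X$ and $J$ and a constant depending on $\mathbb P(A)$.

*Proof.* Fix $\kappa'\in(\kappa,\delta)$. The Euclidean unit vectors with at most $\kappa'p$ nonzero entries have an $(a/L)$-net of size at most $2^p(3L/a)^{\kappa'p}$. By (22), each net point satisfies $|Xd|\le2a$ with probability at most $(2\sqrt e\,a)^n$. For a small constant $a$, a union bound shows that $|Xd|\ge a|d|$ for all such sparse vectors.

For general $d$, keep the entries in $J$ and the $\lfloor(\kappa'-\kappa)p\rfloor$ largest entries outside $J$. Every remaining entry is at most a constant times $\|d\mathbf 1_{J^c}\|_1$, and so is the norm $\|\cdot\|$ of the remainder. The triangle inequality proves the first claim. The second follows by applying the first to $[d]$ and using Theorem 2. ∎

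### 5.2 Non-Degeneracy of Contacts

**Lemma 8.** Let $(v^m)$ be bounded in $H$, let $A$ be an event, and let $s$ take values in $\{\pm1\}$ on $A$. If $(\mathcal X^*\mathcal Xv^m-s)\mathbf 1_A\to0$ in $H$, then $\liminf_m\mathbb P(v^m\ne0)\ge\mathbb P(A)$.

*Proof.* By Theorem 2, it suffices to prove a finite-dimensional statement. For all $\epsilon>0$ and $M\ge1$, we find $\gamma>0$ such that, with high probability, no triple $(v,J,s)$ with $s\in\{\pm1\}^J$ satisfies

$$
\|v\|\le M,\qquad\|(X^\top Xv-s)\mathbf 1_J\|\le\gamma,\qquad|J|>|\operatorname{supp}v|+\epsilon p.
$$

For each support of size $l$, take a $\gamma$-net of the ball of radius $M$, of size at most $(3M/\gamma)^l$. For small $\gamma$, a triple as above yields a net point $v'$ with

$$
\|(X^\top Xv'-s)\mathbf 1_J\|\le(1+L^2)\gamma,\qquad\|Xv'\|\ge\sqrt\epsilon/(2L).
$$

Fix $(v',J,s)$ and condition on $Xv'$. On the orthogonal complement of $v'$, the vector $X^\top Xv'$ is isotropic Gaussian with variance $|Xv'|^2/n$. Project it onto a subspace of $\mathbb R^J\cap v'^\perp$ of dimension $|J|-1$. By (22), the displayed event has probability at most $(C_\epsilon\gamma)^{|J|-1}$, where we may take $C_\epsilon\ge1$.

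There are at most $2^p$ supports and $3^p$ pairs $(J,s)$. The total probability is therefore at most $(18MC_\epsilon)^p(C_\epsilon\gamma)^{\epsilon p-1}$, which tends to zero for small $\gamma$. ∎

### 5.3 The Initial Phase

**Lemma 9.** If $\theta\in H$ satisfies $\|Y-\mathcal X\theta\|\le\|Y\|$ and $\|\theta\|_1\le1$, then $\|\theta\|\le C\|\theta\|_1^{1/4}$. The same holds for $(X,y)$, with an additive error $o_P(1)$ that is uniform in $\theta$.

*Proof.* We have $\|\mathcal X\theta\|\le2\|Y\|$, so $\|\theta\|\le C$ by Lemma 7. The hypothesis and Hölder's inequality give

$$
\tfrac12\|\mathcal X\theta\|^2\le\langle c_\infty,\theta\rangle\le(\mathbb Ec_\infty^4)^{1/4}\,\|\theta\|_1^{1/2}\,\|\theta\|^{1/2}.
$$

A second application of Lemma 7 proves the claim. The finite-dimensional proof is the same, using $X^\top y=[c_\infty]+o_P(1)$. ∎
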